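# On the Sharp Lipschitz Continuity of the Gradient in a Hyperbolic Coefficient Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the control of a bounded nonnegative coefficient $q(x)$ in the equation $u_{tt}-\Delta u+qu=0$ with Dirichlet conditions, finite-energy data and a square integrable final target. On a rectangular box of any dimension $d$, we determine all pairs of Sobolev norms in which, for all data, the misfit functional is Lipschitz and its gradient is bounded and Lipschitz. On an interval, the $W_2^1$ gradient of the misfit is Lipschitz from $L_2$ to $W_2^4$, and this gain is optimal. The known one-dimensional estimate from $W_2^1$ to $W_2^1$ holds on boxes exactly when $d\le7$. On smooth bounded domains it is proved for $d\le6$ and disproved for $d\ge8$. On boxes, we also find the weakest Sobolev penalty that makes the problem convex when its weight is large.

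## 1. Introduction

The coefficient of the lowest-order term of a wave equation describes an elastic restoring force. Choosing it so as to reach a prescribed final shape is a nonconvex control problem, whose analysis depends on the continuity of the gradient of the cost. The studies closest to ours are the following.

Tagiyev [1] has treated well-posedness and necessary conditions for the control of bounded coefficients in a linear hyperbolic equation.

İğret Araz and Subaşı [2] have considered the equation $u_{tt}-u_{xx}+q(x)u=0$ on $(0,l)$ with the functional
$$J_\alpha(q)=\int_0^l[u(x,T;q)-y(x)]^2dx+\alpha\|q-r\|^2_{W_2^1}$$
on the set
$$\{q:\ 0<q_1\le q\le q_2,\ \|q\|_{W_2^1}\le q_3\}.\tag{1}$$
Their main theorem is the inequality
$$\|J_\alpha'(\tilde q)-J_\alpha'(q)\|_{W_2^1}\le c\,\|\tilde q-q\|_{W_2^1}.\tag{2}$$
For existence and uniqueness they use Goebel's theorem [3], which covers a dense set of guesses $r$.

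Gerken and Lechleiter [4] have proved Lipschitz continuity and differentiability of the solution map in dimensions $d\le3$, for time-dependent potentials in $H^2(0,T;L_2)\cap L_2(0,T;L_p)$ with suitable $p\ge2$.

El Mezegueldy and Dardour [5, 6] have obtained second-order conditions for a bilinear wave equation on an infinite horizon, and uniqueness results for a class of sparse bilinear problems.

In the related setting of backscattering, Meroño [7] has studied the optimal Sobolev smoothing of the quadratic Born term.

To our knowledge, neither the optimal norms in (2) nor the dimensions in which it holds have been determined. We settle both questions on boxes. For smooth domains we settle the second question except when $d=7$.

## 2. Statement of the Problem

Let $D\subset\mathbb R^d$ be a box $\prod(0,l_i)$ or a bounded domain with $C^\infty$ boundary. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(D)$. Let $\Lambda=1-\Delta$ with Neumann conditions, and let $\mathcal H^s$ be the space with norm
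$$\|h\|_s=\|\Lambda^{s/2}h\|,\qquad s\in\mathbb R .$$
Thus $\mathcal H^1=W_2^1(D)$. For $h\in L_1$ these norms, possibly infinite, are defined through the Neumann eigenfunction expansion.

Fix $T,M>0$. On the set $\mathcal Q=\{q\in L_\infty(D):0\le q\le M\}$ we consider
$$J(q)=\|u(T;q)-y\|^2,\qquad J_\alpha(q)=J(q)+\alpha\|q-r\|_1^2,$$
where $\alpha>0$, $r\in\mathcal H^1$, and
$$u_{tt}-\Delta u+qu=0,\qquad u(0)=\varphi_1,\quad u_t(0)=\varphi_2,\qquad u|_{\partial D}=0.\tag{3}$$
The *data* are real functions $\varphi_1\in\mathring W_2^1$ and $\varphi_2,y\in L_2$. Put
$$\mathcal E=\|\varphi_1\|_{W_2^1}+\|\varphi_2\|,\qquad \mathcal K=\mathcal E(\mathcal E+\|y\|),$$
$$\gamma=\min\Big\{\frac{9-d}4,\frac{6-d}2\Big\},\qquad \kappa=\min\{2,5-d\}.$$
Note that $\kappa<2\gamma$. The constants in $\lesssim$ do not depend on the data, on $q\in\mathcal Q$, or on frequency parameters. The norm of an operator from $L_p$ to $L_{\tilde p}$ is denoted by $\|\cdot\|_{p\to\tilde p}$.

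Sections 3–5 collect standard facts on the state, the minimum and the gradient. Section 6 contains the main theorems and their positive parts. Section 7 proves sharpness, and Section 8 treats optimality and uniqueness.

## 3. Solvability of the Problem

Let $A=-\Delta+q$ with domain $W_2^2\cap\mathring W_2^1$. After a dilation of $x$ and $t$, which replaces our norms by equivalent ones, we may assume $A\ge1$ for all $q\in\mathcal Q$. Set
$$f_t^0(\lambda)=\cos t\sqrt\lambda,\qquad f_t^1(\lambda)=\frac{\sin t\sqrt\lambda}{\sqrt\lambda},\qquad S(t)=f_t^1(A).$$
The generalized solution of (3) is $u(t)=f^0_t(A)\varphi_1+S(t)\varphi_2$. It satisfies $\|u(t)\|_{W_2^1}+\|u_t(t)\|\lesssim\mathcal E$.

Iteration of Duhamel's formula shows that $\Phi(q)=u(T;q)$ is analytic from $L_\infty$ to $L_2$, with
$$\Phi'h=-\int_0^TS(T-t)hu(t)\,dt,\tag{4}$$
$$\Phi''[h,k]=\int_0^T\!\!\int_0^tS(T-t)\big(hS(t-\tau)k+kS(t-\tau)h\big)u(\tau)\,d\tau\,dt.\tag{5}$$

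## 4. Existence of the Optimal Solution

**Theorem 1.** *Let $Q\subset\mathcal Q$ be a nonempty closed convex subset of $\mathcal H^1$. Then $J_\alpha$ attains its minimum on $Q$ for every $\alpha>0$ and $r\in\mathcal H^1$.*

*Proof.* A minimizing sequence has a subsequence $q_n$ converging to some $q\in Q$, weakly in $\mathcal H^1$ and almost everywhere. By Duhamel's formula and dominated convergence,
$$\|\Phi(q_n)-\Phi(q)\|\le\int_0^T\|(q_n-q)u(t;q)\|\,dt\to0 .$$
The penalty is weakly lower semicontinuous, so $q$ is a minimizer. □

## 5. Adjoint Problem and Gradient of the Functional

The adjoint state $\eta(t)=-2S(T-t)(\Phi(q)-y)$ solves the equation in (3) with $\eta(T)=0$ and $\eta_t(T)=2(\Phi(q)-y)$. By (4),
$$J'(q)h=\int_DG(q)h\,dx,\qquad G(q)=\int_0^Tu\eta\,dt .$$
Moreover,
$$J''(q)[h,k]=2\langle\Phi'h,\Phi'k\rangle+2\langle\Phi-y,\Phi''[h,k]\rangle.\tag{6}$$
The second adjoint problem of [2] is $\Lambda\xi=G(q)$. Whenever $G(q)\in\mathcal H^{-1}$, the gradient of $J_\alpha$ in $W_2^1$ is
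$$J_\alpha'(q)=\xi(q)+2\alpha(q-r),\qquad\text{and}\qquad\|\xi\|_{\sigma+2}=\|G\|_\sigma .$$

## 6. Lipschitz Continuity of the Gradient

**Theorem 2.** *Let $D$ be a box in $\mathbb R^d$, $d\ge1$. Suppose that*
$$s\ge-\gamma,\qquad\sigma\le\gamma,\qquad\sigma-s\le\kappa.\tag{7}$$
*Then there is $C=C(D,T,M,s,\sigma)$ such that, for all data and all $q,\tilde q\in\mathcal Q$,*
$$\|G(q)\|_\sigma\le C\mathcal K,\qquad|J(\tilde q)-J(q)|\le C\mathcal K\|\tilde q-q\|_s,\tag{8}$$
$$\|G(\tilde q)-G(q)\|_\sigma\le C\mathcal K\|\tilde q-q\|_s.\tag{9}$$
*Conversely, if (7) is violated, there are data for which one of these three inequalities fails with every constant. The failing inequality can be taken to be (9) if $\sigma-s>\kappa$ or if $d=1$.*

For the problem of [2] we have $\gamma=\kappa=2$, and therefore
$$\|\xi(\tilde q)-\xi(q)\|_{s+4}\le C\mathcal K\|\tilde q-q\|_s,\qquad-2\le s\le0 .$$
This gains four derivatives, whereas (2) gains none. The bound $q_3$ and the positivity of $q_1$ in (1) are not needed.

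**Theorem 3.** *If $D$ is a box and $d\le7$, or if $D$ is smooth and $d\le6$, then (2) holds on $\mathcal Q\cap W_2^1$ with $c=C(D,T,M)\mathcal K+2\alpha$. If $d\ge8$, then on every box and every smooth bounded domain there are data for which (2) fails with every constant.*

For Theorem 2 it suffices to prove, for $h,k\in L_\infty$, that
$$|J'(q)h|\lesssim\mathcal K\|h\|_{-\gamma},\qquad|J''(q)[h,k]|\lesssim\mathcal K\|h\|_a\|k\|_b\quad(a,b\ge-\gamma,\ a+b=-\kappa).\tag{10}$$
Indeed, under (7) we can choose such a pair with $a\le s$ and $b\le-\sigma$. Integration along the segment from $q$ to $\tilde q$ and duality then give (8) and (9). The case $s=1$, $\sigma=-1$ gives Theorem 3 on boxes with $d\le7$.

### 6.1. The interval

For $v$ vanishing at $x=0,l$, put $\Box v=v_{tt}-v_{xx}$ and
$$|v|_*=\|v(0)\|_{W_2^1}+\|v_t(0)\|+\int_0^T\|\Box v\|\,dt .$$
After odd periodic extension, d'Alembert's formula reads
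$$(v_t\pm v_x)(x,t)=(v_t\pm v_x)(x\pm t,0)+\int_0^t\Box v(x\pm(t-\tau),\tau)\,d\tau .$$
With the energy estimate and Minkowski's inequality, it gives
$$\sup_t\big(\|v\|_{L_\infty}+\|v_t\|\big)+\sup_x\|(v_t,v_x)(x,\cdot)\|_{L_2(0,T)}\lesssim|v|_* .$$

For smooth finite sine sums $v,w$, the function $g=\int_0^Tvw\,dt$ satisfies $g=g'=0$ at both ends, and
$$g''=\big[(vw)_t\big]_0^T+2\int_0^T(v_xw_x-v_tw_t)\,dt-\int_0^T(w\Box v+v\Box w)\,dt .$$
Hence $\|g\|_2\lesssim|v|_*|w|_*$. By density this holds whenever the right side is finite.

We have $|u|_*\lesssim\mathcal E$ and $|\eta|_*\lesssim\mathcal E+\|y\|$, so $\|G(q)\|_2\lesssim\mathcal K$. Let $\delta q=\tilde q-q$. The increments of $u$ and $\eta$ solve
$$(\Box+\tilde q)\delta u=-\delta q\,u,\qquad(\Box+\tilde q)\delta\eta=-\delta q\,\eta,$$
with zero initial data for $\delta u$, and with $\delta\eta(T)=0$, $\delta\eta_t(T)=2\delta u(T)$. Since $u$ and $\eta$ are bounded,
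$$|\delta u|_*\lesssim\mathcal E\|\delta q\|,\qquad|\delta\eta|_*\lesssim(\mathcal E+\|y\|)\|\delta q\| .$$
Thus $\|G(\tilde q)-G(q)\|_2\lesssim\mathcal K\|\delta q\|$.

This gives the second bound of (10) with $(a,b)=(0,-2)$ at interior points of $\mathcal Q\subset L_\infty$, and by continuity on all of $\mathcal Q$. Symmetry of $J''$ gives the pair $(-2,0)$. Interpolation completes (10) for $d=1$.

### 6.2. An operator estimate

We use the divided-difference calculus of Daletskii and Krein [8] together with Kato smoothness [9]. These tools were combined for first-order differences by Frank and Pushnitski [10].

Below, $n$ is a positive integer and $N,K,L\in\{1,2,4,\dots\}$. Let $\Pi_n$, $P_N$, $E_N$ be the spectral projections of $\sqrt A$ on $[n,n+1)$, $[N,2N)$, $[0,N)$, respectively. Put $R(z)=(A+z^2)^{-1}$. For an operator $X$ from $L_2$ to a Hilbert space, let $[X]=\sup_n\|X\Pi_n\|$. Then
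$$\|XP_N\|\le N^{1/2}[X],\qquad\int_0^T\|Xe^{\pm it\sqrt A}\phi\|^2dt\lesssim[X]^2\|\phi\|^2.\tag{11}$$
The first bound is the Cauchy–Schwarz inequality. The second is the usual passage from cluster estimates to square function estimates (compare [11]). To prove it, write $\sqrt A=\sum n\Pi_n+V$ with $0\le V\le1$, expand $e^{\pm itV}$ in its power series, and apply Parseval's identity in $t$ to each term.

Fix $\nu\in\{0,1\}$ and let $f=f_T^\nu$, so that $|f(\lambda)|\le\lambda^{-\nu/2}$. For bounded operators $B,B_1,B_2$ define
$$\Gamma(B)=-\int_0^TS(T-t)Bf_t^\nu(A)\,dt,$$
$$\Gamma(B_1,B_2)=\int_0^T\!\!\int_0^tS(T-t)B_1S(t-\tau)B_2f_\tau^\nu(A)\,d\tau\,dt .$$
In an eigenbasis of $A$, their matrices are
$$f[\lambda_i,\lambda_k]B_{ik},\qquad\sum_jf[\lambda_i,\lambda_j,\lambda_k](B_1)_{ij}(B_2)_{jk},$$
where the brackets denote divided differences. This follows by taking divided differences in $\partial_t^2f_t^\nu+\lambda f_t^\nu=0$.

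Call the left, middle and right eigenvalues $\lambda,\lambda',\lambda''$. Multiplying the symbol by a function of one of them inserts that function of $A$ in the corresponding place. The symbols $f[\lambda,\lambda']$, $f[\lambda',\lambda'']$ and $f[\lambda,\lambda'']$ produce $\Gamma(B_1)B_2$, $B_1\Gamma(B_2)$ and $\Gamma(B_1B_2)$.

**Lemma 4.** *Let $B_1,B_2$ be bounded and self-adjoint. Suppose that*
$$\beta>1,\qquad0\le\mu_j\le3-\beta,\qquad\mu:=\mu_1+\mu_2\le\min\{2,5-2\beta\},\tag{12}$$
*and that the following hold for $j=1,2$ and all $n,N$.*

*(H1) $\|(n^2+A)^{-\mu_j/2}B_j\Pi_n\|\lesssim n^{\beta-1/2}$.*

*(H2) $E_NB_jE_N=X_j^*Y_j$, where $X_j,Y_j$ depend on $N$ and $[X_j]+[Y_j]\lesssim N^{(\mu_j+\beta-1)/2}$.*

*(H3) For each fixed $\chi\in C_c^\infty(0,1)$,*
$$\sup_{\operatorname{Re}z=1}\|Y_1\chi(A/N^2)R(z)X_2^*\|\lesssim N^{\mu/2+\beta-2}.$$

*Then*
$$\|\Gamma(B_j)A^{(\nu-1)/2}\|+\|\Gamma(B_1,B_2)A^{(\nu-1)/2}\|\lesssim1 .$$

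*Proof.* Put $N_+=\max(N,L)$ and $N_-=\min(N,L)$. Call $N,L$ *separated* if $N_+\ge4N_-$, and *close* otherwise. By Schur's test, it suffices to prove for each of the operators $\Gamma$ in question that
$$L^{\nu-1}\|P_N\Gamma P_L\|\lesssim(N_-/N_+)^\varepsilon\quad\text{for some }\varepsilon>0.\tag{13}$$
We repeatedly use the expansion
$$(\lambda_+-\lambda_-)^{-1}=\sum_{i\ge0}\lambda_-^i\lambda_+^{-i-1},\qquad\lambda_-\le\lambda_+/4.\tag{14}$$
On separated blocks it converges geometrically, and costs the inverse square of the higher frequency.

*Step 1: first differences.* For separated $N,L$, (14) gives
$$\|P_N\Gamma(B)P_L\|\lesssim N_+^{-2}N_-^{-\nu}\|P_NBP_L\|.\tag{15}$$
For close $N,L$, the integral formula for $\Gamma$, the Cauchy–Schwarz inequality and (11) give
$$\|P_N\Gamma(X^*Y)P_L\|\lesssim N^{-1-\nu}[XP_N][YP_L].\tag{16}$$
Put $\rho_j(N,L)=N_+^{\mu_j}N_-^\beta$. From (H1), (11) and self-adjointness we get $\|P_NB_jP_L\|\lesssim\rho_j(N,L)$. Using (15) in the separated case, and (H2) with (16) in the close case, we obtain for all $N,L$
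$$\|P_N\Gamma(B_j)P_L\|\lesssim N_+^{-2}N_-^{-\nu}\rho_j(N,L).\tag{17}$$
Since $L^{\nu-1}\le N_-^{\nu-1}$ and $\mu_j-2\le1-\beta$, this proves (13) for $\Gamma(B_j)$.

We now treat $P_N\Gamma(B_1,B_2)P_L$ by decomposing the middle eigenvalue.

*Step 2: high middle frequencies.* Insert a factor $g(\lambda')$ with $|g|\le1$, supported in $\sqrt{\lambda'}\ge4N_+$. Put $Z_j=(1-E_{4N_+})A^{-\mu_j/2}B_j$. By (H1) and (11),
$$[Z_1P_N]\lesssim N^{\beta-1/2},\qquad\|Z_1P_N\|\lesssim N^\beta,$$
and likewise for $Z_2P_L$. Write
$$f[\lambda,\lambda',\lambda'']=\frac{f(\lambda')-f(\lambda)}{(\lambda'-\lambda)(\lambda'-\lambda'')}-\frac{f[\lambda,\lambda'']}{\lambda'-\lambda''}$$
and expand the denominators by (14). Passing from $B_j$ to $Z_j$ introduces the factor $(\lambda')^{\mu/2}$, which either denominator absorbs because $\mu\le2$.

Estimate the first term directly, and the second by (15) or (16). Both are $\lesssim N_+^{\mu-4}N_-^{-\nu}(NL)^\beta$. After multiplication by $L^{\nu-1}$, this is at most
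$$N_+^{\mu+\beta-4}N_-^{\beta-1}\le(N_-/N_+)^{\beta-1}.$$

*Step 3: separated $N,L$.* By Step 2, only middle blocks $P_K$ with $K\le2N_+$ remain. Order $N,K,L$ as $N_1\ge N_2\ge N_3$, with corresponding eigenvalue variables $t_1,t_2,t_3$. Then $N_1\ge4N_3$, and by symmetry of divided differences,
$$f[\lambda,\lambda',\lambda'']=\frac{f[t_1,t_2]-f[t_2,t_3]}{t_1-t_3}.$$
Expand by (14). Apply (17) to a first difference involving $\lambda'$, and (15) to $f[\lambda,\lambda'']$. The contribution to the left side of (13) is bounded by a constant times
$$e_K=\frac{\rho_1(N,K)\rho_2(K,L)}{N_1^2N_2^2N_3}.$$
This expression and (12) are symmetric, so suppose $N\le L$.

For $K\le N$ we have $e_K=K^{2\beta-1}N^{\mu_1-2}L^{\mu_2-2}$. By (12), the sum over these $K$ is
$$\lesssim(N/L)^{2-\mu_2}\le(N/L)^{\beta-1}.$$
For $N\le K\le2L$ we have $e_K\asymp N^{\beta-1}K^{\mu_1+\beta-2}L^{\mu_2-2}$. This is monotone in $K$ and is $\lesssim(N/L)^{\beta-1}$ at both endpoints. There are $O(1+\log(L/N))$ such terms, so (13) follows.

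*Step 4: close $N,L$.* Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[2^{-12},2^{-4}]$. Put $g(\lambda')=\chi(\lambda'/(16N_+)^2)$, and take the factorizations (H2) at level $16N_+$. The part of $1-g$ with $\sqrt{\lambda'}>4N_+$ is covered by Step 2. The rest of $1-g$ lies in blocks $K\le N_-/4$.

On such a block use
$$f[\lambda,\lambda',\lambda'']=\frac{f[\lambda,\lambda'']-f[\lambda',\lambda'']}{\lambda-\lambda'}$$
and (14). By (17), the second term contributes $\lesssim K^{2\beta-\nu}N^{\mu-5+\nu}\lesssim K/N$ to (13). For the first term, (H2) and (11) give
$$[P_KB_1P_N]\lesssim K^{1/2}N^{\mu_1+\beta-1},\qquad[P_KB_2P_L]\lesssim K^{1/2}N^{\mu_2+\beta-1}.$$
By (16), it contributes $\lesssim KN^{\mu+2\beta-6}\le K/N$. The sum over $K$ is bounded.

It remains to treat $g$ itself. For $\phi=P_L\phi$ and $\psi=P_N\psi$, the matrix element is
$$\int_0^T\!\!\int_0^t\big\langle Y_1g(A)S(t-\tau)X_2^*\,Y_2f_\tau^\nu(A)\phi,\ X_1S(T-t)\psi\big\rangle\,d\tau\,dt .$$
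The Laplace transform of $S$ is $R(z)$. By Plancherel's theorem with weight $e^{-t}$ and (H3), the convolution in this formula has norm $\lesssim N^{\mu/2+\beta-2}$ on $L_2(0,T)$. By (11), the two outer functions have $L_2(0,T)$ norms
$$\lesssim N^{-\nu+(\mu_2+\beta-1)/2}\|\phi\|\qquad\text{and}\qquad\lesssim N^{-1+(\mu_1+\beta-1)/2}\|\psi\| .$$
The contribution to (13) is therefore $\lesssim N^{\mu+2\beta-5}\le1$. □

By (4) and (5), if Lemma 4 applies to multiplication by $h$ and $k$ in both orders, then
$$\|\Phi'h\|+\|\Phi'k\|+\|\Phi''[h,k]\|\lesssim\mathcal E.\tag{18}$$

### 6.3. Boxes of dimension $d\ge2$

Extend states oddly and coefficients evenly to a flat torus. Let $p_0=2(d+1)/(d-1)$, and let
$$\delta(p)=\max\Big\{\frac{d-1}2\Big(\frac12-\frac1p\Big),\ d\Big(\frac12-\frac1p\Big)-\frac12\Big\}$$
be Sogge's exponent [12]. Its two expressions agree at $p_0$, and we write $\delta_0=\delta(p_0)$.

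We use the theorem of Frank and Schimmer [13, Theorem 1]. On a compact Riemannian manifold without boundary, of dimension $d\ge2$,
$$\|(-\Delta+z^2)^{-1}\|_{p_0'\to p_0}\lesssim|z|^{-2/(d+1)}=|z|^{2\delta_0-1},\qquad\operatorname{Re}z=1.\tag{19}$$
By reflection, (19) holds for the Dirichlet resolvent $R_0(z)$ of the box. Potentials can be added to such estimates in much greater generality [14]. We prove the version needed here. Put $\mathcal D_N\phi=(\phi,N^{-1}\nabla\phi,N^{-2}\Delta\phi)$.

**Lemma 5.** *For $2\le p\le\infty$, $\chi\in C_c^\infty(0,1)$ and $\operatorname{Re}z=1$,*
$$\|\mathcal D_n\Pi_n\|_{2\to p}\lesssim n^{\delta(p)},\qquad\|\mathcal D_NE_N\chi(A/N^2)R(z)(\mathcal D_NE_N)^*\|_{p'\to p}\lesssim N^{2\delta(p)-1}.$$

*Proof.* For $z=1+i\omega$ we have
$$|\lambda+z^2|\asymp\big(1+|\sqrt\lambda-|\omega||\big)\big(1+\sqrt\lambda+|\omega|\big).\tag{20}$$
In particular $\|R\|\lesssim|z|^{-1}$.

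The identity $4i\omega R_0R_0^*=R_0^*-R_0$ and (19) give $\|R_0\|_{2\to p_0}\lesssim|z|^{\delta_0-1}$ for $|\omega|\ge1$. For $|\omega|\le1$ this bound follows from Sobolev's inequality. The identity $R=R_0-R_0qR$ transfers it to $R$. Duality and the same identity then give
$$\|R\|_{p_0'\to p_0}\lesssim|z|^{2\delta_0-1}.$$
Since $\|(A+(1+in)^2)\Pi_n\|\lesssim n$, we also obtain $\|\Pi_n\|_{2\to p_0}\lesssim n^{\delta_0}$.

Next write
$$\chi(A/N^2)R(z)=\chi(\omega^2/N^2)R(z)+b(A).$$
The first term vanishes unless $|z|\asymp N$. By (20) and the smoothness and support of $\chi$, we have $|b(\lambda)|\lesssim(N^2+\lambda)^{-1}$. The Gagliardo–Nirenberg inequality gives $\|(N^2+A)^{-1/2}\|_{2\to p_0}\lesssim N^{\delta_0-1/2}$. Consequently
$$\|\chi(A/N^2)R(z)\|_{p_0'\to p_0}\lesssim N^{2\delta_0-1}.$$
The $L_2$ norm of this operator is $\lesssim N^{-1}$. Interpolation proves both assertions, without the derivatives, for $2\le p\le p_0$.

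Finally let $U_N=(1+A/N^2)^{-1}e^{-A/N^2}$. Since $q\ge0$, the heat kernel of $A$ is dominated by the Gaussian kernel, and $(1+A/N^2)^{-1}$ is a contraction in each $L_p$. If $\phi=(1+A/N^2)^{-1}\psi$, then $N^{-2}\Delta\phi=\phi-\psi+N^{-2}q\phi$. On the torus we also have
$$\|\nabla\phi\|_{L_p}\lesssim N\|\phi\|_{L_p}+N^{-1}\|\Delta\phi\|_{L_p}.$$
Therefore
$$\|\mathcal D_NU_N\|_{\tilde p\to p}\lesssim N^{d(1/\tilde p-1/p)},\qquad\tilde p=\min(p,p_0).$$
Now use $\Pi_n=U_n\Pi_n(U_n^{-1}\Pi_n)$, whose last factor is uniformly bounded in $L_2$, and
$$\chi(A/N^2)=U_N\chi_1(A/N^2)U_N,\qquad\chi_1(t)=(1+t)^2e^{2t}\chi(t).\qquad\square$$

*Proof of (10) for $d\ge2$.* Fejér means do not increase any of the Sobolev norms, and the corresponding multiplication operators converge strongly. By (4) and (5), we may thus assume that $h,k$ are cosine polynomials with $\|h\|_a=\|k\|_b=1$.

Set
$$m=\max\{0,\tfrac d2-2\},\quad p_1=\max\{2,\tfrac d2\},\quad\frac1{p_2}=\frac12-\frac1{p_1},\quad\frac2{p_3}=1-\frac1{p_1},$$
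$$\beta=2\delta(p_3)+1,\qquad\mu_1=m-a,\qquad\mu_2=m-b .$$
Then $\mathcal H^m\subset L_{p_1}$, and the parameters take the following values.

| | $\beta$ | $m+\gamma$ | $\mu_1+\mu_2$ | $\delta(p_2)$ |
|---|---|---|---|---|
| $d=2$ | $5/4$ | $7/4$ | $2$ | $1/2$ |
| $d=3$ | $3/2$ | $3/2$ | $2$ | $1$ |
| $d\ge4$ | $2$ | $1$ | $1$ | $3/2$ |

Since $-\gamma\le a,b\le\gamma-\kappa\le m$, condition (12) holds. Also $\delta(p_2)\le\beta-1/2$. We check the hypotheses of Lemma 4 for $h$; the argument for $k$ is the same.

Let $\phi=\Pi_n\phi$ have norm one. Hölder's inequality and Lemma 5 give
$$|\langle h\phi,w\rangle|\lesssim n^{\beta-1/2}\|h\|_m\|w\| .$$
For $w$ in the domain of $A$, integration by parts on the torus and Lemma 5 give
$$|\langle h\phi,w\rangle|=\Big|\int_D\Lambda^{-1}h\,(1-\Delta)(\phi\bar w)\,dx\Big|\lesssim n^{\beta-1/2}\|h\|_{m-2}\|(n^2+A)w\| .$$
Both bounds hold for every cosine polynomial $h$. Interpolation between them yields (H1).

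For (H2), put $g=(1-N^{-2}\Delta)^{-1}h$. Then $\|g\|_{L_{p_1}}\lesssim\|g\|_m\lesssim N^{\mu_1}$, because $0\le\mu_1\le2$. For $\phi,\psi$ in the domain of $A$,
$$\langle h\phi,\psi\rangle=\int_Dg\,(1-N^{-2}\Delta)(\phi\bar\psi)\,dx=\int_Dg\,(\mathsf M\mathcal D_N\phi)\cdot\overline{\mathcal D_N\psi}\,dx,$$
where $\mathsf M$ is a constant matrix. Take
$$X_1=|g|^{1/2}\mathcal D_NE_N,\qquad Y_1=(\operatorname{sgn}g)\,\mathsf MX_1 .$$
We have $|\mathcal D_N\phi|\le|\mathcal D_n\phi|$ for $n<N$, and $1/(2p_1)+1/p_3=1/2$. Hölder's inequality and Lemma 5 with $p=p_3$ therefore give
$$[X_1]+[Y_1]\lesssim N^{\mu_1/2+\delta(p_3)},\qquad\|Y_1\chi(A/N^2)R(z)X_2^*\|\lesssim N^{\mu/2+2\delta(p_3)-1}.$$
These are (H2) and (H3).

Thus (18) holds. By homogeneity, and by choosing $a=-\gamma$ for the first bound,
$$\|\Phi'h\|\lesssim\mathcal E\|h\|_{-\gamma},\qquad\|\Phi''[h,k]\|\lesssim\mathcal E\|h\|_a\|k\|_b .$$
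Together with (6), this proves (10). □

### 6.4. Smooth domains of dimension $d\le6$

Let $\Pi_n^0$ be the cluster projections for $q=0$. Smith and Sogge [15, Section 7] proved that
$$\|\Pi_n^0\|_{2\to4}\lesssim n^{d/4-1/2}$$
on smooth compact manifolds with boundary of dimension $d\ge4$. For $d=5,6$, interpolation with $L_2$ gives $\|\Pi_n^0\|_{2\to3}\lesssim n^{2/3}$. For $d\le4$ this follows from the Gagliardo–Nirenberg inequality.

If $\phi=\Pi_n\phi$, then $\|(-\Delta+(1+in)^2)\phi\|\lesssim n\|\phi\|$. By (20) and the Cauchy–Schwarz inequality,
$$\|\phi\|_{L_3}\lesssim n\|\phi\|\Big(\sum_j\frac{j^{4/3}}{(1+|j-n|)^2(j+n)^2}\Big)^{1/2}\lesssim n^{2/3}\|\phi\| .$$

Let $\|h\|_{L_3}=\|k\|_{L_3}=1$. Take $\mu_1=\mu_2=1$, $\beta=3/2$, $X_1=|h|^{1/2}E_N$ and $Y_1=(\operatorname{sgn}h)X_1$, and similarly for $k$. Hölder's inequality and $W_2^1\subset L_3$ give (H1). They also give $[X_j]+[Y_j]\lesssim N^{2/3}$, which implies (H2). Summing over the clusters with $n\asymp N$, we bound the left side of (H3) by
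$$N^{4/3}\sum_{n\asymp N}\frac1{N(1+|n-|\omega||)}\lesssim N^{1/3}\log(2N)\lesssim N^{1/2}.$$
Now (18) and (6) yield
$$|J'(q)h|\lesssim\mathcal K\|h\|_1,\qquad|J''(q)[h,k]|\lesssim\mathcal K\|h\|_1\|k\|_1.\tag{21}$$
This completes the positive part of Theorem 3.

## 7. Sharpness of the Exponents

Fix a constant $q_0\in(0,M)$. All derivatives in this section are taken at $q_0$, in directions $h,k\in\bigcap_s\mathcal H^s$.

Suppose that one of the inequalities (8) holds for all data, with a constant that may depend on the data. Since $\Phi(q_0)-y$ is an arbitrary element of $L_2$, the uniform boundedness principle gives
$$\|\Phi'h\|\lesssim\mathcal E\|h\|_a,\tag{22}$$
with $a=-\sigma$ or $a=s$, respectively. If (9) holds for all data, differentiate it at $q_0$ and subtract the formulas (6) for two targets. The same principle gives
$$\|\Phi''[h,k]\|\lesssim\mathcal E\|h\|_a\|k\|_b,\qquad a=s,\quad b=-\sigma.\tag{23}$$
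Inequality (2) leads to (23) with $a=b=1$. The negative parts of Theorems 2 and 3 therefore follow from the next lemma.

**Lemma 6.** *(i) On a box, (22) implies $a\ge-\gamma$.*

*(ii) On a box or a smooth domain, (23) implies $a+b\ge-\kappa$, even if it is assumed only for $h=k$.*

*(iii) On an interval, (23) implies $a,b\ge-2$.*

*Proof.* For real $\psi$, take $v(t)=S(T-t)\psi$ as the state, so that $\mathcal E\lesssim\|\psi\|$. Put $F=hv$ and $w(t)=\int_0^tS(t-\tau)F(\tau)\,d\tau$. Then
$$\langle\Phi'h,\psi\rangle=-\int_0^T\!\!\int_Dhv^2\,dx\,dt,\qquad\langle\Phi''[h,h],\psi\rangle=2\int_0^T\langle w,F\rangle\,dt.\tag{24}$$
Fix $x_0\in D$ and a smooth function $0\le\theta\le1$ with compact support, equal to one on the unit ball. For (i) we adapt the Knapp and focusing examples familiar from spectral cluster estimates [12].

*(i), $d\le3$.* We may assume $a\le0$. Write $x=(x_1,x')$ and let $N\in(\pi/l_1)\mathbb N$ be large. Let $\zeta(x')$ be an $L_2$-normalized smooth bump of radius $N^{-1/2}$ about $x_0'$, obtained by scaling. Put
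$$\psi=\sin(Nx_1)\zeta(x'),\qquad h=\cos(2Nx_1)\,\theta\big(N^{1/2}(x'-x_0')\big).$$
For $d=1$ the transverse factors are omitted. Then $\|h\|_a\lesssim N^{a-(d-1)/4}$, and
$$v(T-t)=\sin(Nx_1)V(t),\qquad V(t)=W^{-1}\sin(tW)\zeta,\qquad W=(N^2+q_0-\Delta_{x'})^{1/2}.$$
Since $\|(W-N)\zeta\|\le N^{-1}\|(q_0-\Delta_{x'})\zeta\|\lesssim1$, we have
$$\|NV(t)-\sin(Nt)\zeta\|\lesssim t+N^{-1}.$$
Integration over a sufficiently short fixed time interval gives $\int_0^T\int_{\operatorname{supp}\zeta}V^2\gtrsim N^{-2}$. Also $\int_0^{l_1}\cos(2Nx_1)\sin^2(Nx_1)\,dx_1=-l_1/4$. Thus (22) and (24) give $N^{-2}\lesssim N^{a-(d-1)/4}$, that is, $a\ge(d-9)/4$.

*A concentrated wave.* For small $\epsilon$ put
$$\psi=\epsilon^{-d/2}\psi_0\Big(\frac{x-x_0}\epsilon\Big),\qquad\theta_\epsilon=\theta\Big(\frac{x-x_0}\epsilon\Big),$$
where $\psi_0$ has norm one and is the $x_1$ derivative of a smooth function supported in the unit ball. Then $\|A^{j/2}\psi\|\lesssim\epsilon^{-j}$ for integers $j\ge-1$. By elliptic regularity, for all $i\ge0$ and all multi-indices $\iota$,
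$$\|\partial_t^i\partial_x^\iota(\theta_\epsilon v)\|\lesssim\epsilon^{1-i-|\iota|}.\tag{25}$$
Moreover $\|v(T-t)-t\psi\|\lesssim t^3\epsilon^{-2}$. Hence, for a small fixed $c>0$,
$$\|v(T-t)-t\psi\|\le t/4\qquad(c\epsilon\le t\le2c\epsilon).\tag{26}$$

*(i), $d\ge4$.* Take $h=\theta_\epsilon$. Its cosine coefficients give $\|h\|_a\lesssim\epsilon^{d/2-a}$ for $a>-d/2$. By (24) and (26), $\epsilon^3\lesssim\epsilon^{d/2-a}$, so $a\ge d/2-3$. Smaller values of $a$ are excluded by monotonicity of the norms.

*(ii).* Fix $0<\vartheta<1$ and put
$$\epsilon=N^{-\vartheta},\qquad h=\cos(Nx_1)\theta_\epsilon .$$
We first record an estimate for oscillating functions. Let $\mathcal L$ be $A$ or $\Lambda$, and let $\zeta\in C_c^\infty(D)$ satisfy $\|\partial^\iota\zeta\|\lesssim\epsilon^{-|\iota|}$ for all $\iota$. Then
$$\|\mathcal L^{a/2}(e^{\pm iNx_1}\zeta)\|\lesssim N^a\qquad\text{for every real }a.\tag{27}$$
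For even $a\ge0$ this follows by differentiation. For even $a<0$, use
$$e^{iNx_1}\zeta=N^{-2}\mathcal L(e^{iNx_1}\zeta)+(N\epsilon)^{-1}e^{iNx_1}\zeta_1,\qquad\zeta_1=2i\epsilon\,\partial_1\zeta-\epsilon N^{-1}\mathcal L\zeta .$$
The function $\zeta_1$ satisfies bounds of the same form as $\zeta$. Since $N\epsilon=N^{1-\vartheta}$, iteration makes the remainder smaller than any prescribed power of $N^{-1}$. Induction on $|a|/2$ and then interpolation prove (27).

By (25) and (27),
$$\|h\|_a\lesssim N^a\epsilon^{d/2},\qquad\|A^{j/2}\partial_t^iF\|\lesssim N^j\epsilon^{1-i}\quad(j\in\mathbb Z,\ i\ge0).\tag{28}$$
Choose a fixed $n$ with $n(1-\vartheta)\ge1$, and put
$$w_0=\sum_{j<n}(-1)^jA^{-j-1}\partial_t^{2j}F,\qquad F_1=(-1)^nA^{-n}\partial_t^{2n}F .$$
Then $F=(\partial_t^2+A)w_0+F_1$, and (28) gives
$$\|F_1\|\lesssim\epsilon N^{-2},\qquad\|A^{j/2}\partial_t^iw_0\|\lesssim N^{j-2}\epsilon^{1-i}.$$
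The function $w_1=w-w_0$ solves $(\partial_t^2+A)w_1=F_1$, with initial data opposite to those of $w_0$. Hence $\|w_1\|\lesssim\epsilon N^{-2}$ and $\|\partial_tw_1\|\lesssim\epsilon N^{-1}$. Integration by parts gives
$$\int_0^T\langle w_1,F\rangle\,dt=\int_0^T\langle w_0+w_1,F_1\rangle\,dt+\big[\langle w_1,\partial_tw_0\rangle-\langle\partial_tw_1,w_0\rangle\big]_0^T=O(\epsilon^2N^{-3}).$$

In $\int_0^T\langle w_0,F\rangle\,dt$, integrate the $j$th term by parts $j$ times. For $j\ge1$ the boundary terms are $O(N^{-2j-2}\epsilon^{3-2j})=O(\epsilon^2N^{-3})$. Therefore
$$\int_0^T\langle w,F\rangle\,dt=\sum_{j<n}\int_0^T\|A^{-(j+1)/2}\partial_t^jF\|^2dt+O(\epsilon^2N^{-3}).$$
All terms of the sum are nonnegative.

Since $N\epsilon\to\infty$, we have $\|h\psi\|^2\to1/2$. Thus (26) gives $\|F\|\gtrsim\epsilon$ on a time interval of length $c\epsilon$. On that interval
$$\|A^{-1/2}F\|\ge\frac{\|F\|^2}{\|A^{1/2}F\|}\gtrsim\frac\epsilon N .$$
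The term $j=0$ is therefore $\gtrsim\epsilon^3N^{-2}$, which dominates the error. Now (23), (24) and (28) give $\epsilon^3N^{-2}\lesssim N^{a+b}\epsilon^d$, or
$$a+b\ge-2+\vartheta(d-3).$$
Letting $\vartheta\to0$ and $\vartheta\to1$ proves (ii).

*(iii).* Let $\phi_j$ be the normalized sine eigenfunctions, with eigenvalues $\lambda_j$. At least one of $f=f_T^0,f_T^1$ satisfies $f'(\lambda_1)\ne0$, because sine and cosine have no common zero. Take $\phi_1$ as the corresponding initial datum and zero as the other. For $h=\cos(j\pi x/l)$ and $k=1$, the matrix formula of Section 6.2 gives
$$\langle\Phi''[h,1],\phi_{j+1}\rangle=\frac{f'(\lambda_{j+1})-f'(\lambda_1)}{2(\lambda_{j+1}-\lambda_1)} .$$
Since $f'(\lambda)\to0$ at infinity, (23) forces $j^{-2}\lesssim j^a$. Thus $a\ge-2$, and by symmetry $b\ge-2$. □

Only short smooth segments through $q_0$ were used. The counterexamples therefore also apply on the set (1), provided $q_1<q_2$ and $q_1|D|^{1/2}<q_3$.

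## 8. The Necessary and Sufficient Condition for Optimal Solution

For $r\in\mathcal H^s$ put $J_{\alpha,s}(q)=J(q)+\alpha\|q-r\|_s^2$.

**Theorem 7.** *Let $D$ be a box and $s\ge-\kappa/2$, or let $D$ be smooth with $d\le6$ and $s=1$. There is $C=C(D,T,M,s)$ with the following property. If $2\alpha>C\mathcal K$, then for every $r\in\mathcal H^s$ the functional $J_{\alpha,s}$ is strongly convex on $\mathcal Q\cap\mathcal H^s$. On each nonempty closed convex set $Q\subset\mathcal H^s$ contained in $\mathcal Q$, it has exactly one minimizer. This minimizer is characterized by $q^*\in Q$ and*
$$\int_DG(q^*)(q-q^*)\,dx+2\alpha\langle q^*-r,q-q^*\rangle_{\mathcal H^s}\ge0\qquad\text{for all }q\in Q.\tag{29}$$
*If $D$ is a box and $s<-\kappa/2$, there are data for which $J_{\alpha,s}$ is nonconvex on $\mathcal Q\cap\mathcal H^s$ for every $\alpha>0$.*

*Proof.* By (10) with $a=b=-\kappa/2$, or by (21),
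$$J_{\alpha,s}''(q)[h,h]\ge(2\alpha-C\mathcal K)\|h\|_s^2 .$$
The same estimates show that $J_{\alpha,s}$ is continuous on $Q$ in the norm of $\mathcal H^s$. A continuous strongly convex functional has a unique minimizer on a nonempty closed convex subset of a Hilbert space. Differentiation along segments gives (29), and convexity makes (29) sufficient.

For the last assertion, choose $s'$ with $\max\{s,-\gamma\}\le s'<-\kappa/2$. By Lemma 6(ii) and the uniform boundedness principle, there are initial data and $\psi\in L_2$ for which
$$\langle\psi,\Phi''(q_0)[h,h]\rangle/\|h\|_{s'}^2$$
is unbounded. After changing the sign of $\psi$ if necessary, it is unbounded below. Put $y=\Phi(q_0)-\psi$. The first bound in (10), valid for every target, gives $\|\Phi'h\|\lesssim\mathcal E\|h\|_{s'}$. By (6), $J''(q_0)[h,h]/\|h\|_{s'}^2$ is therefore unbounded below. Since $\|h\|_s\le\|h\|_{s'}$, no value of $\alpha$ makes the second derivative of $J_{\alpha,s}$ nonnegative. □

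In particular, on boxes with $d\le3$ a sufficiently large $\mathcal H^{-1}$ penalty already gives uniqueness for every guess $r$, and no weaker norm of this scale gives convexity for all data.
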